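\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{condition}[thm]{Condition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{algorithm}[thm]{Algorithm}
\newtheorem{defin}[thm]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\wh}{\widehat}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Extrapolation can destroy strong convergence]{Extrapolation can destroy the strong convergence of block-iterative projections: a counterexample with four subspaces and an exact safeguard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Given finitely many closed subspaces of a Hilbert space, cyclic block-iterative projections converge strongly to a point of their intersection. A standard way to accelerate them is Pierra's extrapolation, which in this setting minimizes the distance to the solution along each search direction. We show that this extrapolation can destroy strong convergence, already for four subspaces arranged in two alternating blocks. Both numbers are minimal. Consequently, in Euclidean spaces extrapolation can slow the method down by an arbitrarily large factor. We also determine how much extrapolation is safe. For boundedly linearly regular cutters with symmetric fixed point sets and intermittent dynamic weights, a nondecreasing bound $\Lambda_k$ on the relaxation parameters guarantees strong convergence if and only if $\sum_k 1/((k+1)\sqrt{\Lambda_k})=\infty$.
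\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background:}
Given operators $T_1,\ldots,T_m$ on a real Hilbert space $X$, the common fixed point problem asks for a point which all of them leave fixed. Block-iterative methods, which go back to Aharoni and Censor \cite{AC}, approach it by the iteration
\begin{equation}\label{eq:iter}
x^{k+1}=x^k+\lambda_k\sum_{i=1}^m w_k(i)\big(T_i(x^k)-x^k\big),
\end{equation}
in which the weights $w_k(i)$ may change with $k$. Classically $\lambda_k<2$. Extrapolated methods, following Pierra \cite{Pierra}, take $\lambda_k$ of the order of a computable and possibly very large number $L(x^k,w_k)\geq1$; see \eqref{eq:L} below. They are often much faster in experiments \cite{CCCDH}. When the $T_i$ are projections onto subspaces, the choice $\lambda_k=L(x^k,w_k)$ is locally the best possible, because it brings $x^{k+1}$ as close to every solution as the search direction allows \cite{DosSantos}. Cegielski and Censor \cite{CC} pointed out that this kind of local optimality was not known to guarantee an overall acceleration.

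Censor, Reem and Zaknoon \cite[Theorem 4.16]{CRZ} proved that the extrapolated method converges when $X$ is finite-dimensional, the $T_i$ are continuous cutters, and the weights obey an intermittency condition (Condition \ref{cond} below). They left open how it compares with other methods. In infinite-dimensional spaces, related extrapolated schemes are known to converge weakly, and to converge strongly under extra hypotheses such as bounded regularity of the family of sets \cite{BKRZ,BCK,Combettes}.

For general convex sets some extra hypothesis is needed even without extrapolation, as Hundal \cite{Hundal} showed. For subspaces the classical theory needs none. Products of projections converge strongly under alternating, cyclic and quasi-periodic control, by theorems of von Neumann \cite{vN}, Halperin \cite{Halperin} and Sakai \cite{Sakai}, respectively. Central symmetry can often replace linearity; see Borodin and Kopeck\'a \cite{BK}. The known divergent products of projections onto subspaces, due to Paszkiewicz, Kopeck\'a and M\"uller \cite{KM,KP,Pasz}, use a control which neglects some subspaces for longer and longer times. This raises a basic question: if the control is cyclic, does the locally optimal extrapolation at least preserve the strong convergence which it is meant to accelerate?

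\subsection{Contribution:}
Our main result, Theorem \ref{thm:main}, says that it does not. There are four closed subspaces such that alternating between two blocks of two, with equal weights and with $\lambda_k=L(x^k,w_k)$ for every $k$, produces a sequence which does not converge strongly. Thus, in contrast to \cite{KM,KP,Pasz}, the algorithm is fixed in advance and only the subspaces and the starting point are at our disposal. With one block, or with at most three subspaces, strong convergence always holds. The phenomenon is also visible in the Euclidean setting of \cite{CRZ}: the unextrapolated method may reach a given accuracy in a fixed number of steps while the extrapolated one needs arbitrarily many (Corollary \ref{cor:slow}).

Our second result, Theorem \ref{thm:cap}, identifies the remedy. For boundedly linearly regular cutters with symmetric fixed point sets, a nondecreasing bound $\lambda_k\leq\Lambda_k$ guarantees strong convergence if and only if
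\begin{equation}\label{eq:series}
\sum_{k=0}^\infty\frac1{(k+1)\sqrt{\Lambda_k}}=\infty .
\end{equation}
No regularity of the family of sets is assumed. In particular, $\Lambda_k=\log^2(k+3)$ is safe and no higher power of the logarithm is.

Several ingredients come from earlier work. Steering an orbit along quarter circles through an orthonormal sequence, and separating the parts of a construction by very different scales, are ideas from \cite{Hundal,KM,KP,Pasz}. The sufficiency of \eqref{eq:series} adapts an argument of Jones \cite{Jones} and Temlyakov \cite{Temlyakov}, which was carried over to symmetric sets in \cite{BK}. Indeed, \eqref{eq:series} is Temlyakov's condition for the weak greedy algorithm with weakness parameters $\Lambda_k^{-1/2}$. Its necessity for that algorithm was proved in \cite{LT} with an infinite dictionary, whereas here the number of sets is fixed. The main difficulty specific to extrapolation is that a long step amplifies whatever the orbit has left behind, and this forces $L$ down. Most of our construction serves to remove these remnants exactly.

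\subsection{Paper layout:}
Section \ref{sec:pre} fixes the notation. Section \ref{sec:pos} contains the constructions, expressed in terms of positive operators. In Section \ref{sec:alg} we state the algorithm and prove the theorems. Section \ref{sec:end} lists some questions which remain open.

\section{Preliminaries}\label{sec:pre}

All Hilbert spaces are real. Let $I:=\{1,\ldots,m\}$. A \emph{weight function} is a function $w:I\to[0,1]$ whose values sum to $1$. For operators $T_i:X\to X$, $i\in I$, put $T_w:=\sum_{i\in I}w(i)T_i$ and $T_{w,\lambda}:=\Id+\lambda(T_w-\Id)$. Define
\begin{equation}\label{eq:L}
L(x,w):=\frac{\sum_{i\in I}w(i)\|T_i(x)-x\|^2}{\|T_w(x)-x\|^2}\quad\text{if }T_w(x)\neq x,
\end{equation}
and $L(x,w):=1$ otherwise. By convexity, $L(x,w)\geq1$.

An operator $T$ is a \emph{cutter} if $\operatorname{Fix}(T)\neq\emptyset$ and $\ip{x-T(x)}{q-T(x)}\leq0$ for all $x\in X$ and $q\in\operatorname{Fix}(T)$. Its fixed point set is then closed and convex \cite[Proposition 2.6]{BC}. It is \emph{boundedly linearly regular} if for each bounded set there is $\delta>0$ such that $\|T(x)-x\|\geq\delta\,d(x,\operatorname{Fix}(T))$ on that set. The orthogonal projection onto a nonempty closed convex set is such a cutter. A family of sets $F_i$ is \emph{symmetric} if there is a point $a$ with $2a-F_i=F_i$ for all $i$. Closed affine subspaces with a common point form a symmetric family.

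A \emph{positive operator} is a bounded self-adjoint linear operator $A$ with $\ip{Ay}{y}\geq0$ for all $y$. We write $g\otimes g$ for the operator $y\mapsto\ip{y}{g}g$, and $\Pi_E$ for the orthogonal projection onto a closed subspace $E$. The letter $C$ denotes positive constants whose value may change from line to line.

\section{Results related to positive operators}\label{sec:pos}

The first lemma realizes a positive operator by a block of two subspaces. The matrices in it are classical \cite{Halmos}.

\begin{lem}\label{lem:pair}
Let $A$ be a positive operator on a Hilbert space $Y$ with $\|A\|\leq1$, let $E$ be the closure of its range, and let $S:=(A-A^2)^{1/2}$. Then
\[
Q_A^\pm:=\begin{pmatrix}A&\pm S\\ \pm S&\Pi_E-A\end{pmatrix}
\]
are orthogonal projections on $Y\oplus Y$ with ranges in $E\oplus E$, and
\begin{equation}\label{eq:pair}
\tfrac12(Q_A^++Q_A^-)(y,0)=(Ay,0),\qquad \|Q_A^\pm(y,0)\|^2=\ip{Ay}{y}.
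\end{equation}
Hence, if $w$ gives weight $1/2$ to each of the projections onto $\ker Q_A^+$ and $\ker Q_A^-$, then $T_{w,\lambda}(y,0)=(y-\lambda Ay,0)$, and $L((y,0),w)=\ip{Ay}{y}/\|Ay\|^2$ whenever $Ay\neq0$.
\end{lem}

\begin{proof}
The entries commute, and multiplication shows that the self-adjoint operators $Q_A^\pm$ are idempotent. The rest follows because $\Id-Q_A^\pm$ is the projection onto $\ker Q_A^\pm$.
\end{proof}

The next lemma lets us locate an orbit without computing it. It is a discrete estimate in the spirit of the Brezis--Ekeland principle \cite{BE}.

\begin{lem}\label{lem:compare}
Let $0\leq B'\leq B\leq\Id$ be positive operators and let $p-p'=B'\xi$. Then for every $y$,
\[
\|y-By-p'\|^2\leq\|y-p\|^2+2\ip{B'\xi}{\xi}+2\ip{Bp}{p}.
\]
\end{lem}

\begin{proof}
We have $y-By-p'=(\Id-B)(y-p)+B'\xi-Bp$. Let $z$ be a unit vector and let $\beta:=\ip{Bz}{z}$. By the Cauchy--Schwarz inequality for the forms of $\Id-B$, $B'$ and $B$,
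\[
\ip{y-By-p'}{z}\leq\sqrt{1-\beta}\,\|y-p\|+\sqrt\beta\,\big(\ip{B'\xi}{\xi}^{1/2}+\ip{Bp}{p}^{1/2}\big).
\]
Now apply the Cauchy--Schwarz inequality in $\R^2$.
\end{proof}

We use the lemma as follows. An orbit $\{y^k\}$ is accompanied by a \emph{test point} $p$ which starts at $y^0$. When the orbit makes a step $y\mapsto y-By$, we replace $p$ by $p'$ as in the lemma, and we call $2\ip{B'\xi}{\xi}+2\ip{Bp}{p}$ the \emph{cost} of the step. We may also displace $p$ arbitrarily, or add an error vector to $y$; the norm of such a change is called a \emph{jump}. Since $((\sqrt a+b)^2+c)^{1/2}\leq\sqrt{a+c}+b$ for $a,b,c\geq0$, at every moment
\begin{equation}\label{eq:track}
\|y-p\|\leq(\text{sum of the costs so far})^{1/2}+\text{sum of the jumps so far}.
\end{equation}
Note that if $B'=\gamma\,g\otimes g$ with $\gamma>0$ and $g\ne0$, and if $p-p'=\delta g$, then $\ip{B'\xi}{\xi}=\delta^2/\gamma$.

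The following lemma turns steps which are shorter than Pierra's step into exact Pierra steps in a larger space. From now on the subscripts of $A_0,A_1$ are read modulo $2$.

\begin{lem}\label{lem:complete}
Let $A_0,A_1$ be positive operators on $Y$ of norm at most $1$, and suppose that
\begin{equation}\label{eq:alt}
y^{k+1}=y^k-\lambda_kA_{k+1}y^k,\qquad k\geq0.
\end{equation}
Put $d_{-1}:=1$ and $d_k:=\ip{y^k-y^{k+1}}{y^{k+1}}$, and assume that
\begin{equation}\label{eq:d}
0<d_k\leq1\quad\text{and}\quad\lambda_k\geq1+1/d_{k-1}\qquad\text{for all }k\geq0.
\end{equation}
Let $\{f_k\}_{k\geq0}$ be the standard basis of $\ell^2$ and let $\wh y^k:=(y^k,\sqrt{d_{k-1}}f_k)$. Then there are positive operators $\wh A_0,\wh A_1$ on $Y\oplus\ell^2$ of norm at most $1$ such that, for all $k$, $\wh A_{k+1}\wh y^k\neq0$ and
\[
\wh y^{k+1}=\wh y^k-\lambda_k\wh A_{k+1}\wh y^k,\qquad
\lambda_k=\frac{\ip{\wh A_{k+1}\wh y^k}{\wh y^k}}{\|\wh A_{k+1}\wh y^k\|^2}.
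\]
\end{lem}

\begin{proof}
Put $z^k:=\sqrt{d_{k-1}}f_k$, $u^k:=z^k-z^{k+1}$ and $\wh A_i:=A_i\oplus A_i'$, where
\[
A_i':=\sum_{k+1\equiv i\ (\mathrm{mod}\ 2)}\frac{u^k\otimes u^k}{\lambda_kd_{k-1}}.
\]
The vectors $u^k$ in each sum are mutually orthogonal, and $\|u^k\|^2=d_{k-1}+d_k\leq\lambda_kd_{k-1}$. Hence $\|A_i'\|\leq1$. If $l\neq k$ has the parity of $k$, then $u^l\perp z^k$. Therefore $\lambda_kA'_{k+1}z^k=u^k\neq0$, which gives the recursion. Finally, $\ip{u^k}{z^{k+1}}=-d_k$, so $\ip{\wh y^k-\wh y^{k+1}}{\wh y^{k+1}}=0$. This is the stated formula for $\lambda_k$.
\end{proof}

We come to the main construction.

\begin{prop}\label{prop:chain}
There are a separable Hilbert space $Y$, positive operators $A_0,A_1$ on $Y$ of norm at most $1$, and sequences $\{\lambda_k\}$ and $\{y^k\}$ satisfying \eqref{eq:alt} and \eqref{eq:d}, such that $\|y^0\|=1$, $\|y^k\|\geq3/4$ for all $k$, and $y^k\to0$ weakly.
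\end{prop}

\begin{proof}
The orbit will pass near the members of an orthonormal sequence $\{e_j\}$. The ratio between consecutive parameters $\lambda_k$ steers it from $e_j$ to $e_{j+1}$, while the parameter used with $A_0$ is tuned to an eigenvalue so that all sufficiently old coordinates remain exactly zero. Fix a large integer $J$. The constants in this proof are absolute, and inequalities which hold for large $j$ are ensured by the choice of $J$.

\medskip
\textbf{Step 1: the operators.} For $j\geq J$ let $\theta_j:=1$ if $j$ is odd and $\theta_j:=3$ if $j$ is even. Put
\[
n_j:=j^2,\qquad \kappa_j:=\exp(-\theta_jj^4),\qquad \varepsilon_{j,i}:=n_j^{\,i}\exp(-5\theta_jj^3)\quad(0\leq i\leq n_j).
\]
We shall often use that $n_j^{n_j}=\exp(o(j^3))$. Let $Y$ have the orthonormal basis consisting of the vectors $e_j$ and $v_{j,i}$, where $j\geq J$ and $0\leq i\leq n_j$. Define
\[
S_j:=\operatorname{span}\{v_{j,i}\}_{i=0}^{n_j},\qquad Z_j:=\R e_j\oplus S_j,\qquad V_j:=\bigoplus_{l>j}Z_l .
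\]
With $\psi_j:=\pi/(2n_j)$, let $\varphi_{j,i}:=-\sin(i\psi_j)e_j+\cos(i\psi_j)e_{j+1}$ for $1\leq i\leq n_j$. Set
\[
D_j:=e^{-40j^3}\,\Pi_{Z_j\oplus\R e_{j+1}}+\sum_{i=0}^{n_j}n_j^{-2i}\,g_{j,i}\otimes g_{j,i},\qquad g_{j,i}:=\varphi_{j,i}-\frac{v_{j,i}}{\varepsilon_{j,i}},
\]
where the remaining vector $\varphi_{j,0}=ae_j+be_{j+1}$ is chosen so that
\begin{equation}\label{eq:tune}
\ip{D_je_{j+1}}{e_{j+1}}=1,\qquad \ip{D_je_{j+1}}{e_j}=0.
\end{equation}
These equations prescribe $b^2=1-o(1)$ and $ab=o(1)$, so they have a solution with $\|\varphi_{j,0}\|\leq2$.

For $l>J$ the operator $N_l:=\kappa_l(D_{l-1}+\Pi_{S_l})$ vanishes on $(Z_{l-1}\oplus Z_l)^\perp$, and on $Z_{l-1}\oplus Z_l$ it satisfies
\begin{equation}\label{eq:N}
\kappa_l\exp(-40l^3)\,\Id\leq N_l\leq\kappa_l\exp(10\theta_{l-1}l^3)\,\Id .
\end{equation}
Let $A_0$ be the sum of the $N_l$ with $l$ even and $A_1$ the sum of those with $l$ odd. Both are orthogonal direct sums, so their norms are at most $1$.

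\medskip
\textbf{Step 2: exact annihilation.} Let $l>J$ and $R_l:=\Id-\kappa_l^{-1}A_l$. The space $V_l$ is invariant under $A_l$, and $R_l$ vanishes on $S_l$. By \eqref{eq:tune}, $A_{l+1}e_{l+1}\in\kappa_{l+1}e_{l+1}+S_l$. Since $V_l=\R e_{l+1}\oplus S_{l+1}\oplus V_{l+1}$, we obtain, for all $\lambda\in\R$,
\begin{equation}\label{eq:hold}
(\Id-\lambda A_{l+1})V_l\subseteq V_l\oplus S_l,\qquad R_l(V_l\oplus S_l)\subseteq V_l,
\end{equation}
and also $R_{l+1}V_l\subseteq V_{l+1}\oplus S_l$. As $A_l=A_{l+2}$, the first inclusion in \eqref{eq:hold} gives $R_l(V_{l+1}\oplus S_l)=R_lV_{l+1}\subseteq V_{l+1}\oplus S_{l+1}$. The second one now yields
\begin{equation}\label{eq:advance}
R_{l+1}R_lR_{l+1}V_l\subseteq V_{l+1}.
\end{equation}

\medskip
\textbf{Step 3: the parameters.} We start at $y^0:=e_{2J}$ and proceed in phases $j=2J,2J+1,\ldots$. When discussing phase $j$ we write
\[
n:=n_j,\qquad c:=c_j:=2\lfloor(j-\sqrt j)/2\rfloor,\qquad \Delta:=j^4-c^4=(4+o(1))j^{7/2}.
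\]
The notation $a\lesssim b$ means $a\leq b\exp(Cj^3)$, and $a\approx b$ means $a\lesssim b\lesssim a$. Such factors are negligible in comparison with $e^{\Delta}$.

Phase $j$ has stages $i=1,\ldots,n$. In stage $i$ put $\mu_0:=1/\kappa_c$, and define $\mu_1$ and $\gamma$ by
\begin{equation}\label{eq:gamma}
\gamma=\mu_{j+1}\kappa_{j+1}n^{-2i}=\mu_j\kappa_j\varepsilon_{j,i}^2,
\end{equation}
where the subscripts of $\mu$ are read modulo $2$. For either parity of $j$,
\begin{equation}\label{eq:sizes}
\gamma\approx e^{-3\Delta},\qquad \mu_1\approx\exp(c^4-2\Delta).
\end{equation}
The stage consists of $M:=\lceil1/\gamma\rceil$ rounds. Each round applies $\Id-\mu_1A_1$ and then $\Id-\mu_0A_0=R_c$.

We have $c_{j+1}\in\{c,c+2\}$. If $c_{j+1}=c+2$, then we end the phase with six \emph{extra steps}, applying in this order
\[
R_{c+1},\ R_c,\ R_{c+1},\ R_{c+2},\ R_{c+1},\ R_{c+2}.
\]
Thus $A_1$ and $A_0$ alternate throughout, and \eqref{eq:alt} holds. By \eqref{eq:hold}, \eqref{eq:advance} and induction, each round of phase $j$ starts and ends in $V_c$, and all iterates of the phase lie in $V_c\oplus S_c$. Consequently, on the orbit the two steps of a round coincide with $\Id-B_1$ and $\Id-B_0$, where
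\[
B_1:=\mu_1\sum_{l>c,\ l\text{ odd}}N_l,\qquad B_0:=\Pi_{S_c}+\mu_0\sum_{l>c,\ l\text{ even}}N_l .
\]
By \eqref{eq:N} and \eqref{eq:sizes},
\begin{equation}\label{eq:B}
\|B_1\|\lesssim e^{-2\Delta},\qquad \|B_0-\Pi_{S_c}\|\leq\exp\big((-24+10+o(1))c^3\big).
\end{equation}
Both norms are at most $1/2$. In particular $0\leq B_0,B_1\leq\Id$, so Lemma \ref{lem:compare} applies to every step of every round.

\medskip
\textbf{Step 4: the test point.} Let $h_i:=(\cos\psi_j)^i\big(\cos(i\psi_j)e_j+\sin(i\psi_j)e_{j+1}\big)$. Then $h_0=e_j$ and $\|h_n-e_{j+1}\|\leq2/n$. For $1\leq i\leq n$ we have $h_i\perp\varphi_{j,i}$ and $h_{i-1}-h_i=q_i\varphi_{j,i}$ with $|q_i|\leq2/n$.

Fix a stage $i$, and abbreviate $\varepsilon:=\varepsilon_{j,i}$, $v:=v_{j,i}$ and $\delta:=q_i/M$. Then $|\delta|\leq2\gamma/n$, and $\gamma\leq\varepsilon^2$ by \eqref{eq:sizes}. Define
\[
Wh:=\sum\varepsilon_{l,r}\ip{\varphi_{l,r}}{h}\,v_{l,r},
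\]
where the sum runs over all pairs $(l,r)$ with $l=j\pm1$, and over the pairs with $l=j$ and $r<i$. Note that $\|W\|\leq e^{-j^3}$. During the stage the test point has the form
\begin{equation}\label{eq:p}
p=h+Wh+\sigma v,\qquad h\in[h_{i-1},h_i],\quad |\sigma|\leq|\delta|/\varepsilon\leq2\varepsilon/n .
\end{equation}
At the beginning it jumps from $h_{i-1}$ to $h_{i-1}+Wh_{i-1}$. After that it moves as follows.
\begin{itemize}
\item At each step with $A_{j+1}$ we subtract $\delta g_{j,i}$ from $p$, using $B':=\gamma\,g_{j,i}\otimes g_{j,i}$, and then subtract $\delta W\varphi_{j,i}$ by a jump. This replaces $(h,\sigma)$ by $(h-\delta\varphi_{j,i},\sigma+\delta/\varepsilon)$.
\item At each step with $A_j$ we subtract $\delta v/\varepsilon$, using $B':=\gamma\,(v/\varepsilon)\otimes(v/\varepsilon)$. This replaces $(h,\sigma)$ by $(h,\sigma-\delta/\varepsilon)$.
\end{itemize}
In both cases \eqref{eq:gamma} shows that $B'$ is dominated by the operator $B_0$ or $B_1$ of the step, and $\ip{B'\xi}{\xi}=\delta^2/\gamma\leq4\gamma/n^2$. Whichever step comes first, $\sigma=0$ after each round. After $M$ rounds $p=h_i+Wh_i$, and we jump to $h_i$.

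It remains to bound $\ip{Bp}{p}$ for points of the form \eqref{eq:p}. For them $\ip{g_{l,r}}{p}=0$ whenever $(l,r)$ occurs in the definition of $W$. Moreover, $|\ip{g_{j,i}}{p}|\leq4/n$, and $|\ip{g_{j,r}}{p}|\leq1$ for $r>i$. Since
\[
\kappa_{j-1}/\kappa_{j+1}=\exp((8\theta_{j-1}+o(1))j^3),\qquad \|\Pi_{S_{j\pm1}}p\|^2\leq\exp((-10\theta_{j-1}+o(1))j^3),
\]
we obtain
\begin{align*}
\mu_{j+1}\ip{A_{j+1}p}{p}&=\gamma n^{2i}\Big(\ip{D_jp}{p}+\|\Pi_{S_{j+1}}p\|^2+\frac{\kappa_{j-1}}{\kappa_{j+1}}\|\Pi_{S_{j-1}}p\|^2\Big)\\
&\leq\gamma\big(16n^{-2}+2n^{-2}+e^{-j^3}\big).
\end{align*}
Next, $\|\Pi_{S_j}p\|^2\leq\sigma^2+4\sum_{r<i}\varepsilon_{j,r}^2\leq12\varepsilon^2/n^2$. Also $\ip{D_{j\pm1}p}{p}\leq\exp((-40+o(1))j^3)$, whereas $\varepsilon^2\geq\exp(-30j^3)$. Hence
\begin{align*}
\mu_j\ip{A_jp}{p}&=\frac{\gamma}{\varepsilon^2}\Big(\|\Pi_{S_j}p\|^2+\ip{D_{j-1}p}{p}+\frac{\kappa_{j+2}}{\kappa_j}\ip{D_{j+1}p}{p}\Big)\\
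&\leq\gamma\big(12n^{-2}+e^{-j^3}\big).
\end{align*}
Thus each step costs at most $C\gamma/n^2$, and each stage at most $C/n^2$. The jumps of a stage add up to at most $Ce^{-j^3}$. After stage $n$ we jump from $h_n$ to $e_{j+1}$. Altogether the test point travels from $e_j$ to $e_{j+1}$, and both the costs and the jumps add up to at most $C/j^2$.

\medskip
\textbf{Step 5: the extra steps.} These steps need not be contractions. We show that the coordinates which they may expand are very small. Assume inductively that the orbit has norm at most $2$ at the start of the phase, and hence during its stages.

Let $\Pi$ be the projection onto $Z_{c+1}\oplus\cdots\oplus Z_{c+20}$. It commutes with $B_0$, and by \eqref{eq:N} we have $B_0\geq\beta\Pi$ for some $\beta\in(0,1)$ with $\beta\approx1$. So a round replaces $\|\Pi y\|$ by at most $(1-\beta)\|\Pi y\|+2\|B_1\|$. A stage has $M\approx e^{3\Delta}$ rounds. By \eqref{eq:B}, the iterate $y$ at the end of the last stage satisfies
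\[
\|\Pi y\|\leq2(1-\beta)^M+2\|B_1\|/\beta\lesssim e^{-2\Delta}.
\]
Each step maps $V_l$ into $V_{l-1}$. Hence, during the six extra steps, the images of $y-\Pi y\in V_{c+20}$ stay in $V_{c+14}$. The images of $\Pi y$ stay in $V_{c-6}$, on which these steps have norm $\lesssim1$ by \eqref{eq:N}. Therefore the component of the orbit in $V_{c+11}^\perp$ has norm $\lesssim e^{-2\Delta}$ throughout.

Consider an extra step $\Id-\lambda A_i$, and let $B$ be the sum of those terms $\lambda N_l$ of $\lambda A_i$ for which $l\geq c+12$. By \eqref{eq:N}, $\|B\|\leq\exp((-48+30+o(1))c^3)\leq1/2$. The other terms act only on $V_{c+11}^\perp$. Hence the step equals $y\mapsto y-By$ up to an error of norm $\lesssim e^{-2\Delta}$, which we count as a jump. We keep the test point at $e_{j+1}$, at the cost $2\ip{Be_{j+1}}{e_{j+1}}\lesssim e^{-\Delta}$.

\medskip
\textbf{Step 6: conclusion.} By Steps 4 and 5, the costs and the jumps of phase $j$ are at most $C/j^2$. For large $J$, \eqref{eq:track} therefore gives $\|y-p\|\leq1/4$ at all times. This also closes the induction in Step 5. In particular, $d_k\leq\|y^k\|^2/4\leq1$. In addition, during phase $j$ the component of $y^k$ in $\operatorname{span}\{e_j,e_{j+1}\}$ has norm at least $1/2$.

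For a step in a round we have $d_k=\ip{B(\Id-B)y^k}{y^k}$ with $B\in\{B_0,B_1\}$. For an extra step the same holds, with the $B$ of Step 5, up to the contribution of the terms with $l\leq c+11$, which is $\lesssim e^{-4\Delta}$ in absolute value. In all cases $B(\Id-B)\geq0$. On the summands of $B$ which contain $e_j$ or $e_{j+1}$, the eigenvalues of $B$ are at most $1/2$ and, by \eqref{eq:N} and \eqref{eq:sizes}, they are $\gtrsim e^{-3\Delta}$. Hence $d_k\gtrsim e^{-3\Delta}$, that is, $d_k\geq\exp(-Cj^{7/2})$ throughout phase $j$. Since $\lambda_k\geq\exp(j^4/2)$ there, \eqref{eq:d} follows.

As $d_k>0$, the norms $\|y^k\|$ decrease. They are at least $3/4$ at the start of each phase, and hence always. Finally, $y^k\in V_{c_j-1}$ in phase $j$ and $c_j\to\infty$, so $y^k\to0$ weakly.
\end{proof}

The parameters used above are far larger than those at the threshold \eqref{eq:series}. To reach that threshold we need a more economical passage between two orthonormal vectors. The rest of this section is used only for the necessity part of Theorem \ref{thm:cap}.

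Let $K_0,\ldots,K_5$ be positive operators on a Euclidean space, with quadratic forms $a_i(p):=\ip{K_ip}{p}$. A \emph{move} of type $i$ and duration $t>0$ leads from $p$ to $p'=p-tK_i\xi$ for some $\xi$. Its \emph{price} is
\[
t\,a_i(\xi)+t\max\{a_i(p),a_i(p')\}.
\]
A \emph{route} is a finite chain of moves and jumps. We identify linear functionals with vectors. If $a_i=\sum_\nu f_\nu^2$ for linear functionals $f_\nu$, and $p-p'=\sum_\nu q_\nu f_\nu$, then for every $t>0$ there is a move from $p$ to $p'$ with
\begin{equation}\label{eq:charge}
t\,a_i(\xi)\leq t^{-1}\sum\nolimits_\nu q_\nu^2 .
\end{equation}
Indeed, projecting $(q_\nu)$ orthogonally onto the range of $\xi\mapsto(f_\nu(\xi))$ does not change $\sum_\nu q_\nu f_\nu$, and the projected vector has the form $(tf_\nu(\xi))$.

\begin{lem}\label{lem:route}
There is an absolute constant $C$ with the following property. Let $b\geq2$ be an integer and $n:=b^2$. Then there are a Euclidean space, orthonormal vectors $e,e'$ in it, positive operators $K_0,\ldots,K_5$, and a route from $e$ to $e'$, such that:
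\begin{enumerate}[(i)]
\item $K_1,\ldots,K_5$ vanish at $e$ and at $e'$;
\item the durations add up to at most $Cn$, and both the prices and the jumps add up to at most $C/n$;
\item $\|p\|\leq C$ and $a_i(p)\leq C$ for all $i$ and all points $p$ of the route, including $e$ and $e'$;
\item $\|K_i\|\leq b^{Cb}$ for all $i$, and every duration is at least $b^{-Cb}$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $r:=n^5$ and $R:=n^7$. The space has coordinates $x_1,x_2$ and $z_{i,l},\bar z_{i,l}$, where $1\leq i\leq4$ and $1\leq l\leq b$. The square of the norm is
\[
x_1^2+x_2^2+n^{-4}\sum\nolimits_{i,l}\big(z_{i,l}^2+R^{-l}\bar z_{i,l}^2\big),
\]
and $e,e'$ are the unit vectors of the $x_1$ and $x_2$ axes. For $1\leq l\leq b$ we also write
\[
u_l:=z_{1,b+1-l},\quad v_l:=z_{2,l},\quad u_{b+l}:=z_{3,b+1-l},\quad v_{b+l}:=z_{4,l},
\]
and we set $\delta_l:=1/b$ and $\delta_{b+l}:=1/b^2$. Let $f_0:=x_2-\sum_{\nu=1}^{2b}u_\nu$, and let $f_\nu:=u_\nu+v_\nu-\delta_\nu(x_1+x_2)$ for $1\leq\nu\leq2b$. The forms are
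\[
a_0:=f_0^2+b\sum_{\nu=1}^{2b}f_\nu^2,\qquad a_i:=b\sum_{l=1}^b(z_{i,l}-\bar z_{i,l})^2\ \ (1\leq i\leq4),\qquad a_5:=b\sum_{i,l}\bar z_{i,l}^2 .
\]
Part (i) and the bound on $\|K_i\|$ are clear. Along the route $x_1$ and $x_2$ will be $O(1)$ and all other coordinates will be $O(1/b)$, which gives (iii).

In the $(x_1,x_2)$ plane let $g_k:=(-k/n,1-k/n)$ and $P_0:=e$. For $1\leq k\leq n$ let $P_k=P_{k-1}-q_kg_k$ be the projection of $P_{k-1}$ onto $g_k^\perp$. Since $|\ip{g_k}{P_{k-1}}|\leq\sqrt2/n$ and $\|g_k\|^2\geq1/2$, we have $|q_k|\leq3/n$ and $\|P_{k-1}\|^2-\|P_k\|^2\leq4/n^2$. Each $P_k$ is a nonnegative multiple of $(1-k/n,k/n)$, so $\|P_n-e'\|\leq4/n$. The route will end with a jump from $P_n$ to $e'$. It suffices to go from $P_{k-1}$ to $P_k$ with total duration $O(1)$ and with total price and jumps $O(n^{-2})$.

Write $k=\beta b+\beta'$ with integers $0\leq\beta\leq b$ and $0\leq\beta'<b$. Let $U:=\{1,\ldots,\beta\}\cup\{b+1,\ldots,b+\beta'\}$, so that $\sum_{\nu\in U}\delta_\nu=k/n$. Call the coordinates $u_\nu$ with $\nu\in U$ and $v_\nu$ with $\nu\notin U$ \emph{full}, and call the other $z$-coordinates \emph{empty}. For each $i$, the empty coordinates among the $z_{i,l}$ are those with $l\leq l_i$, for some $l_i\in\{0,\ldots,b\}$.

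By a jump of size $O(n^{-2})$ we give the full coordinate with index $\nu$ the value which $\delta_\nu(x_1+x_2)$ takes at $P_k$. We then repeat the following two operations $r$ times.

\emph{Pushing.} By a move of type $0$ and duration $1/r$ we subtract $q_k/r$ times the vector
\[
f_0+\sum_{\nu\in U}f_\nu=x_2-\frac kn(x_1+x_2)-\sum_{\nu\notin U}u_\nu+\sum_{\nu\in U}v_\nu .
\]
This subtracts $q_kg_k/r$ from $(x_1,x_2)$, changes each empty coordinate from $0$ to $\pm q_k/n$, and changes nothing else. At both ends of the move $f_0=O(1/n)$ and $f_\nu=O(1/(bn))$ for $\nu\geq1$, so $a_0=O(n^{-2})$. By \eqref{eq:charge}, the price is $O(1/(rn^2))$.

\emph{Erasing.} For each $i$ with $l_i\geq1$ we now return the empty $z_{i,l}$ to $0$. Given numbers $\zeta_l$, a move of type $i$ can subtract $\zeta_l$ from $z_{i,l}$ while adding $R^l\zeta_l$ to $\bar z_{i,l}$, for all $l$. A move of type $5$ can subtract $R^l\zeta_l$ from $\bar z_{i,l}$, for all $l$. In both cases \eqref{eq:charge} bounds the first term of the price by $n^{-8}\max_l\zeta_l^2/t$. Put $N:=R^{l_i}$. Starting with $\bar z=0$, we perform the following four moves $N$ times.
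\begin{enumerate}[(1)]
\item Type $i$, duration $1/(RN)$, with $\zeta_l:=R^{-l}z_{i,l}$ for $l>l_i$ and $\zeta_l:=0$ otherwise. It is followed by a jump which restores the $z_{i,l}$. Now $\bar z_{i,l}=z_{i,l}$ for $l>l_i$.
\item Type $i$, duration $1/(rN)$. For $l\leq l_i$ we take as $\zeta_l$ the value $\pm q_k/n$ which the push gave to $z_{i,l}$, divided by $N$. Otherwise $\zeta_l:=0$.
\item Type $5$, duration $1/(RN)$, returning $\bar z_{i,l}$ to $0$ for $l>l_i$.
\item Type $5$, duration $1/(rN)$, returning $\bar z_{i,l}$ to $0$ for $l\leq l_i$.
\end{enumerate}
In (1) and (3) we have $\zeta_l=O(1/(RN))$ and the forms are $O(1)$. So their prices, and the jump, are $O(1/(RN))$. In (2) and (4) only the coordinates with $l\leq l_i$ contribute to the relevant form, and they are at most $|q_k|/n$ in absolute value. So that form is $O(n^{-2})$. The first term of the price is at most $q_k^2/(rN)$, and hence the price is $O(1/(rNn^2))$.

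Since $R=rn^2$, a push together with its erasures has duration $O(1/r)$, and price and jumps $O(1/(rn^2))$. After $r$ repetitions $(x_1,x_2)=P_k$, and a jump of size $O(n^{-2})$ returns the full coordinates to $0$. This proves (ii). Every duration is at least $R^{-b-1}$, which completes (iv).
\end{proof}

\section{The extrapolated algorithm and the divergence and convergence theorems}\label{sec:alg}

The algorithm and the condition on its weights are those of \cite[Algorithm 4.1 and Condition 4.5]{CRZ}.

\begin{algorithm}\label{alg}\leavevmode

\noindent\textbf{Input:} Cutters $T_i:X\to X$, $i\in I$, whose fixed point sets $F_i$ have a nonempty intersection $F$; a point $x^0\in X$; numbers $\tau_1,\tau_2\in(0,1]$; and weight functions $w_k$, $k\geq0$.

\noindent\textbf{Iterative step:} Choose $\lambda_k\in[\tau_1,(2-\tau_2)L(x^k,w_k)]$ and set $x^{k+1}:=T_{w_k,\lambda_k}(x^k)$.
\end{algorithm}

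\begin{condition}\label{cond}
For some $s\in\N$ and $\alpha>0$, and for every $i\in I$, each set of $s$ consecutive nonnegative integers contains a $k$ with $w_k(i)\geq\alpha$.
\end{condition}

\begin{defin}\label{def:full}
Let $I$ be partitioned into blocks $I_0,\ldots,I_{q-1}$. The \emph{cyclic fully extrapolated method} is Algorithm \ref{alg} with $w_k$ uniform on $I_{k\bmod q}$ and with $\lambda_k:=L(x^k,w_k)$ for all $k$.
\end{defin}

This method is admissible with $\tau_1=\tau_2=1$, and it satisfies Condition \ref{cond} with $s=q$ and $\alpha=1/m$. Our convergence proofs use the following standard observation, which underlies \cite{Jones,Temlyakov}.

\begin{lem}\label{lem:cauchy}
Suppose that $\|x^k\|$ is nonincreasing. Suppose also that there are an infinite set $\mathcal N\subseteq\N$ and numbers $\eta_l\to0$ such that $\limsup_{n\in\mathcal N}|\ip{x^l-x^n}{x^n}|\leq\eta_l$ for every $l$. Then $\{x^k\}$ converges strongly.
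\end{lem}

\begin{proof}
We have $\|x^l-x^n\|^2=\|x^l\|^2-\|x^n\|^2-2\ip{x^l-x^n}{x^n}$. Hence $\limsup_{n\in\mathcal N}\|x^l-x^n\|\to0$ as $l\to\infty$, and the triangle inequality shows that the sequence is Cauchy.
\end{proof}

\begin{prop}\label{prop:conv}
Let the $T_i$ be boundedly linearly regular cutters whose fixed point sets form a symmetric family, and let $\{x^k\}$ be generated by Algorithm \ref{alg} under Condition \ref{cond}. Then $\{x^k\}$ converges strongly to a point of $F$ in each of the following cases:
\begin{enumerate}[(i)]
\item $\lambda_k\leq\Lambda_k$ for all $k$, where $\{\Lambda_k\}$ is nondecreasing and satisfies \eqref{eq:series};
\item Condition \ref{cond} holds with $s=1$.
\end{enumerate}
\end{prop}

\begin{proof}
After a translation, $F_i=-F_i$ for all $i$, and in particular $0\in F$. Put $r_i^k:=x^k-T_i(x^k)$ and $\rho(y):=\max_id(y,F_i)$. Define $\sigma_k\geq0$ and $H_k$ by
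\[
\sigma_k^2:=\lambda_k\sum_{i\in I}w_k(i)\|r_i^k\|^2,\qquad H_k:=\lambda_k\sum_{i\in I}w_k(i)\ip{r_i^k}{T_i(x^k)}.
\]
The cutter inequality at $\pm q$ gives $|\ip{r_i^k}{q}|\leq\ip{r_i^k}{T_i(x^k)}$ for all $q\in F_i$. Hence $H_k\geq0$. Given $y\in X$, we take for $q$ the projection of $y$ onto $F_i$, sum over $i$, and obtain
\begin{equation}\label{eq:cross}
|\ip{x^k-x^{k+1}}{y}|\leq H_k+\sqrt{\lambda_k}\,\sigma_k\,\rho(y).
\end{equation}
The upper bound on $\lambda_k$ in Algorithm \ref{alg} gives $\|x^{k+1}-x^k\|^2\leq(2-\tau_2)\sigma_k^2$. Therefore
\begin{equation}\label{eq:energy}
\|x^k\|^2-\|x^{k+1}\|^2=2\sigma_k^2+2H_k-\|x^{k+1}-x^k\|^2\geq\tau_2\sigma_k^2+2H_k .
\end{equation}
So $\|x^k\|$ is nonincreasing and $\sum_k(\sigma_k^2+H_k)<\infty$.

If $w_k(i)\geq\alpha$, then bounded linear regularity gives
\begin{equation}\label{eq:res}
d(x^k,F_i)\leq C\sigma_k/\sqrt{\lambda_k},
\end{equation}
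with $C$ independent of $k$. Let $E_n:=\sigma_n+\cdots+\sigma_{n+s-1}$, so that $\sum_nE_n^2<\infty$. Condition \ref{cond}, \eqref{eq:res}, the bound $\lambda_k\geq\tau_1$ and the triangle inequality give $\rho(x^n)\leq CE_n\to0$. Hence a strong limit, if it exists, belongs to $F$.

(i) Let $G_n:=E_0+\cdots+E_n$. By the Cauchy--Schwarz and Hardy inequalities,
\[
\sum_nE_n\frac{G_n}{n+1}\leq2\sum_nE_n^2<\infty .
\]
In view of \eqref{eq:series}, $\sqrt{\Lambda_n}E_nG_n\to0$ along some infinite set $\mathcal N$. Summing \eqref{eq:cross} with $y=x^n$ over $l\leq k<n$ gives
\[
|\ip{x^l-x^n}{x^n}|\leq\sum_{k\geq l}H_k+C\sqrt{\Lambda_n}E_nG_n,
\]
and Lemma \ref{lem:cauchy} applies.

(ii) If $\rho(x^n)=0$ for some $n$, then the sequence is eventually constant. Otherwise the set $\mathcal N$ of those $n$ for which $\rho(x^n)=\min_{k\leq n}\rho(x^k)$ is infinite. Now \eqref{eq:res} holds for all $i$ and $k$. Thus $\sqrt{\lambda_k}\rho(x^n)\leq C\sigma_k$ whenever $k\leq n\in\mathcal N$. By \eqref{eq:cross}, $|\ip{x^l-x^n}{x^n}|\leq\sum_{k\geq l}(H_k+C\sigma_k^2)$ for $l<n\in\mathcal N$, and Lemma \ref{lem:cauchy} applies again.
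\end{proof}

\begin{prop}\label{prop:sharp}
Let $\{\Lambda_k\}$ be a nondecreasing sequence in $[1,\infty)$ for which \eqref{eq:series} fails. Then there is a symmetric family of sixteen closed convex sets in a separable Hilbert space with the following property. Some run of Algorithm \ref{alg} with the projections onto these sets, with $\tau_1=\tau_2=1$ and $\lambda_k\leq\Lambda_k$, satisfies Condition \ref{cond} with $s=2$ and $\alpha=1/16$ and does not converge strongly.
\end{prop}

\begin{proof}
\textbf{Step 1: the sets.} Put
\[
k_j:=\lceil2^{j/2}\rceil,\qquad b_j:=\big\lfloor\min\{\Lambda_{k_j}^{1/4},j^{3/4}\}\big\rfloor,\qquad n_j:=b_j^2 .
\]
By Cauchy condensation, $\sum_j1/n_j<\infty$. Fix a large $J$. For $j\geq J$ apply Lemma \ref{lem:route} with $b=b_j$, obtaining operators $K_{i,j}$ and a route. Since $b_j\leq j^{3/4}$, we have $\|K_{i,j}\|\leq2^{j/4}$, and all durations are at least $2^{-j/4}$.

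Identify the space of the lemma with $\R e_j\oplus\R e_{j+1}\oplus S_j$, where $e=e_j$ and $e'=e_{j+1}$, inside the orthogonal sum $Y:=\bigoplus_{j\geq J}Z_j$, where $Z_j:=\R e_j\oplus S_j$. Extend the operators by zero. Let $A_{i,j}:=2^{-j}K_{i,j}$ for $1\leq i\leq5$. Let $A_{6,j}:=2^{-j}K_{0,j}$ and $A_{7,j}:=0$ if $j$ is even, and exchange these two definitions if $j$ is odd. For each fixed $i$ the ranges of the $A_{i,j}$ are mutually orthogonal. Finally, let $G:=\sum_j4^{-j}\Pi_{Z_j}$.

The sixteen subsets of $Y\oplus Y$ are $\ker Q_G^\pm$ and
\[
F_i^\pm:=\{x:\ \|Q^\pm_{A_{i,l}}x\|\leq4^{-l}\text{ for all }l\geq J\},\qquad1\leq i\leq7.
\]
Each $F_i^\pm$ is an orthogonal product of balls and a subspace, so the projection onto it is computed factor by factor. By \eqref{eq:pair}, the average of the projections of $(y,0)$ onto $F_i^+$ and $F_i^-$ is $(y-\sum_l\vartheta_{i,l}A_{i,l}y,\,0)$, and
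\begin{equation}\label{eq:dist}
d((y,0),F_i^\pm)^2=\sum_l\vartheta_{i,l}^2\ip{A_{i,l}y}{y}.
\end{equation}
Here $\vartheta_{i,l}:=\max\{0,1-4^{-l}\ip{A_{i,l}y}{y}^{-1/2}\}$, which is read as $0$ if $A_{i,l}y=0$. We always give equal weights to the two sets of a pair. Hence the orbit stays in $Y\oplus\{0\}$, which we identify with $Y$.

\medskip
\textbf{Step 2: two kinds of steps.} We start at $e_J$ and proceed in phases $j\geq J$. In phase $j$ the test point follows the $j$-th route, moving along the segments between its points. Write $n:=n_j$ and $c:=\lfloor j/20\rfloor$.

A \emph{plain step} has uniform weights and $\lambda_k=1$. It has the form $y\mapsto y-By$, where $B=\frac18(G+\sum_{i,l}\vartheta_{i,l}A_{i,l})\leq\Id$. During it the test point stays fixed. By Parts (i) and (iii) of Lemma \ref{lem:route}, the cost is at most $C2^{-j}$.

Call $y$ \emph{quiet} if its component in $\bigoplus_{l\leq c+1}Z_l$ has norm at most $4^{-c}$. A plain step from a point which is not quiet decreases $\|y\|^2$ by at least $\ip{Gy}{y}/8\geq2^{-6c-5}\geq2^{-j/2}$.

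A \emph{long step} is taken only from a quiet point. It gives weight $1/2$ to each of $F_i^\pm$ for one $i$, and it has $\lambda_k=n^2\leq j^3$. At a quiet point $\vartheta_{i,l}=0$ for $l\leq c$, while $n^2\|A_{i,l}\|\leq1$ for $l>c$. By \eqref{eq:dist}, $n^2\leq L(x^k,w_k)$ unless $T_{w_k}(x^k)=x^k$. In the latter case we take $\lambda_k=1$, which has the same effect. So the step is admissible. Up to an error of norm $n^2(1-\vartheta_{i,j})\|A_{i,j}y\|\leq n^24^{-j}$, it equals $y\mapsto y-By$ with
\[
B:=n^2A_{i,j}+n^2\sum_{l\neq j}\vartheta_{i,l}A_{i,l}\leq\Id .
\]
For a test point $p$ of phase $j$ we have $Bp=n^2A_{i,j}p$.

\medskip
\textbf{Step 3: the run.} Phase $j$ begins with $k_j$ plain steps. Hence each of its long steps has $k\geq k_j$ and $\lambda_k\leq\Lambda_{k_j}\leq\Lambda_k$. We then go through the route. Its jumps become jumps of the test point.

Put $\gamma:=n^22^{-j}$, which is smaller than every duration. A move from $p$ to $p'$ with duration $t$ and vector $\xi$ is carried out by $M:=\lceil t/\gamma\rceil\leq2t/\gamma$ long steps. They use the index $i$ for which $2^jA_{i,j}$ is the operator of the move. In each of them the test point advances by $(p'-p)/M$. We apply Lemma \ref{lem:compare} with $B':=n^2A_{i,j}$ and with $t\xi/(M\gamma)$ in place of $\xi$. By convexity of the forms, these $M$ steps together cost at most four times the price of the move.

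Before each long step we take one plain step, and then further plain steps until the point is quiet. No step increases the norm, so a phase contains at most $2^{j/2}$ such further steps. Of any two consecutive steps at least one is plain, which gives Condition \ref{cond}.

By Lemma \ref{lem:route}(ii), phase $j$ has at most $Cn/\gamma=C2^j/n$ long steps. Its costs therefore add up to at most $C(1/n+2^{-j/2})$. Its jumps, including the errors, add up to at most $C(1/n+n2^{-j})$. Both bounds are summable over $j$. For large $J$, \eqref{eq:track} shows that every phase $j$ starts within distance $1/4$ of $e_j$. Hence the orbit is not a Cauchy sequence.
\end{proof}

We can now state and prove the main theorems.

\begin{thm}\label{thm:main}
Consider the cyclic fully extrapolated method (Definition \ref{def:full}) for the orthogonal projections onto $m$ closed linear subspaces of a real Hilbert space.
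\begin{enumerate}[(i)]
\item There are four closed subspaces of $\ell^2$, divided into two blocks of two, and a unit vector $x^0$, such that $x^k\to0$ weakly and $\|x^k\|\geq1/2$ for all $k$. In particular, $\{x^k\}$ does not converge strongly.
\item If there is only one block, or if $m\leq3$, then for every $x^0$ the sequence $\{x^k\}$ converges strongly to a point in the intersection of the subspaces.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Apply Lemma \ref{lem:complete} to the objects of Proposition \ref{prop:chain}. Then $\wh y^k\to0$ weakly, $\|\wh y^0\|=\sqrt2$, and $\|\wh y^k\|\geq3/4$. Let $\wh Y:=Y\oplus\ell^2$ and $X:=\wh Y\oplus\wh Y$, which is isometric to $\ell^2$. Take the two subspaces $\ker Q^\pm_{\wh A_1}$ as the first block and the two subspaces $\ker Q^\pm_{\wh A_0}$ as the second. By Lemmas \ref{lem:pair} and \ref{lem:complete}, $x^k:=(\wh y^k,0)/\sqrt2$ is an orbit of the cyclic fully extrapolated method. It has the stated properties.

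(ii) If there is one block, use Proposition \ref{prop:conv}(ii). If all blocks are singletons, then $\lambda_k=1$ for all $k$, and Proposition \ref{prop:conv}(i) applies. There remains the case of the blocks $\{1,2\}$ and $\{3\}$.

Let $A:=\Id-(T_1+T_2)/2$, which is a positive operator. Denote by $y^n\in F_3$ the successive iterates which immediately follow a projection onto $F_3$, and by $\mu_n\geq1$ the parameter used at $y^n$. Then $y^{n+1}=y^n-\mu_nT_3Ay^n$. By \eqref{eq:energy}, $\sum_n\mu_n\ip{Ay^n}{y^n}<\infty$. If $\ip{Ay^n}{y^n}=0$ for some $n$, then $y^n\in F$ and we are done. Otherwise there are infinitely many $n$ with $\ip{Ay^n}{y^n}=\min_{k\leq n}\ip{Ay^k}{y^k}$. For these $n$ and all $k\leq n$,
\[
|\ip{y^k-y^{k+1}}{y^n}|=\mu_k|\ip{Ay^k}{y^n}|\leq\mu_k\ip{Ay^k}{y^k}.
\]
By Lemma \ref{lem:cauchy}, $\{y^n\}$ converges strongly, and its limit lies in $F_3\cap\ker A=F$. Since $\|x^{k+1}-x^k\|\to0$, the whole orbit converges.
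\end{proof}

\begin{cor}\label{cor:slow}
For every $\epsilon\in(0,1/4]$ there is $k_0\in\N$ with the following property. For every $N\geq k_0$ there are four subspaces of a Euclidean space, with intersection $F$ and divided into two blocks of two, and a unit vector $x^0$, such that:
\begin{enumerate}[(i)]
\item the cyclic method with equal weights and $\lambda_k=1$ is within distance $\epsilon$ of $F$ from step $k_0$ on;
\item the cyclic fully extrapolated method is at distance at least $1/4$ from $F$ up to step $N$.
\end{enumerate}
\end{cor}

\begin{proof}
For subspaces, each step of \eqref{eq:iter} is orthogonal to their intersection. Hence the projection onto the intersection is constant along every orbit. In the example of Theorem \ref{thm:main}(i) this projection is $0$, because $x^k\to0$ weakly. By Proposition \ref{prop:conv}(i), the orbit $\{\tilde x^k\}$ with $\lambda_k=1$ and the same starting point converges strongly to $0$. Choose $k_0$ with $\|\tilde x^{k_0}\|\leq\epsilon$.

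Both orbits lie in $\wh Y\oplus\{0\}$. Let $Z\subseteq\wh Y$ be spanned by the first components of $x^k$ and $\tilde x^k$ for $k\leq N$. Apply Lemma \ref{lem:pair} to the compressions of $\wh A_0$ and $\wh A_1$ to $Z$. This yields four subspaces of $Z\oplus Z$ for which the first $N$ steps of both methods are unchanged. If $F$ is their intersection, then $\|\Pi_Fx^k\|=\|\Pi_F\tilde x^{k_0}\|\leq\epsilon$. So $d(x^k,F)\geq1/2-\epsilon$ for $k\leq N$, which is (ii). Part (i) holds because $0\in F$ and the norms of the iterates do not increase.
\end{proof}

\begin{thm}\label{thm:cap}
For a nondecreasing sequence $\{\Lambda_k\}$ in $[1,\infty)$, the following are equivalent:
\begin{enumerate}[(i)]
\item $\sum_{k=0}^\infty1/((k+1)\sqrt{\Lambda_k})=\infty$.
\item In every real Hilbert space, for every finite family of boundedly linearly regular cutters whose fixed point sets form a symmetric family, each run of Algorithm \ref{alg} which satisfies Condition \ref{cond} and $\lambda_k\leq\Lambda_k$ converges strongly to a common fixed point.
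\item The statement in (ii) holds for the orthogonal projections onto symmetric families of sixteen closed convex sets.
\end{enumerate}
\end{thm}

\begin{proof}
Proposition \ref{prop:conv}(i) shows that (i) implies (ii), and (iii) is a special case of (ii). Proposition \ref{prop:sharp} shows that (iii) implies (i).
\end{proof}

\section{Concluding remarks}\label{sec:end}

The theorems of von Neumann and Halperin do not extend to extrapolated blocks, even though each extrapolated step is optimal along its own direction. In particular, the strong convergence in \cite[Theorem 4.16]{CRZ} depends on finite dimensionality even for linear problems under cyclic control. The rule
\[
\lambda_k:=\min\{L(x^k,w_k),\ \log^2(k+3)\}
\]
restores strong convergence for all consistent affine problems, and more generally for the class of Theorem \ref{thm:cap}, without any knowledge of the angles between the sets.

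We leave two questions open. First, the sets in Proposition \ref{prop:sharp} are symmetric and convex but are not all subspaces, and we do not know whether \eqref{eq:series} remains necessary when only subspaces are allowed. Second, Theorem \ref{thm:main} concerns the choice $\lambda_k=L(x^k,w_k)$. We do not know whether a fixed fraction of it, such as $\lambda_k=L(x^k,w_k)/2$, can also fail for subspaces under cyclic control.

\begin{thebibliography}{99}

\bibitem{AC} R. Aharoni and Y. Censor, Block-iterative projection methods for parallel computation of solutions to convex feasibility problems, \emph{Linear Algebra Appl.} 120 (1989), 165--175.

\bibitem{BKRZ} C. Bargetz, V. I. Kolobov, S. Reich and R. Zalas, Linear convergence rates for extrapolated fixed point algorithms, \emph{Optimization} 68 (2019), 163--195.

\bibitem{BC} H. H. Bauschke and P. L. Combettes, A weak-to-strong convergence principle for Fej\'er-monotone methods in Hilbert spaces, \emph{Math. Oper. Res.} 26 (2001), 248--264.

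\bibitem{BCK} H. H. Bauschke, P. L. Combettes and S. G. Kruk, Extrapolation algorithm for affine-convex feasibility problems, \emph{Numer. Algorithms} 41 (2006), 239--274.

\bibitem{BK} P. A. Borodin and E. Kopeck\'a, Convergence of remote projections onto convex sets, arXiv:2312.17574.

\bibitem{BE} H. Brezis and I. Ekeland, Un principe variationnel associ\'e \`a certaines \'equations paraboliques, \emph{C. R. Acad. Sci. Paris S\'er. A} 282 (1976), 971--974.

\bibitem{CC} A. Cegielski and Y. Censor, Extrapolation and local acceleration of an iterative process for common fixed point problems, \emph{J. Math. Anal. Appl.} 394 (2012), 809--818.

\bibitem{CCCDH} Y. Censor, W. Chen, P. L. Combettes, R. Davidi and G. T. Herman, On the effectiveness of projection methods for convex feasibility problems with linear inequality constraints, \emph{Comput. Optim. Appl.} 51 (2012), 1065--1088.

\bibitem{CRZ} Y. Censor, D. Reem and M. Zaknoon, New results related to cutters and to an extrapolated block-iterative method for finding a common fixed point of a collection of them, arXiv:2410.20448.

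\bibitem{Combettes} P. L. Combettes, Hilbertian convex feasibility problem: convergence of projection methods, \emph{Appl. Math. Optim.} 35 (1997), 311--330.

\bibitem{DosSantos} L. T. Dos Santos, A parallel subgradient projections method for the convex feasibility problem, \emph{J. Comput. Appl. Math.} 18 (1987), 307--320.

\bibitem{Halmos} P. R. Halmos, Two subspaces, \emph{Trans. Amer. Math. Soc.} 144 (1969), 381--389.

\bibitem{Halperin} I. Halperin, The product of projection operators, \emph{Acta Sci. Math. (Szeged)} 23 (1962), 96--99.

\bibitem{Hundal} H. S. Hundal, An alternating projection that does not converge in norm, \emph{Nonlinear Anal.} 57 (2004), 35--61.

\bibitem{Jones} L. K. Jones, On a conjecture of Huber concerning the convergence of projection pursuit regression, \emph{Ann. Statist.} 15 (1987), 880--882.

\bibitem{KM} E. Kopeck\'a and V. M\"uller, A product of three projections, \emph{Studia Math.} 223 (2014), 175--186.

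\bibitem{KP} E. Kopeck\'a and A. Paszkiewicz, Strange products of projections, \emph{Israel J. Math.} 219 (2017), 271--286.

\bibitem{LT} E. D. Livshitz and V. N. Temlyakov, On the convergence of weak greedy algorithms, \emph{Proc. Steklov Inst. Math.} 232 (2001), 229--239.

\bibitem{vN} J. von Neumann, On rings of operators. Reduction theory, \emph{Ann. of Math.} 50 (1949), 401--485.

\bibitem{Pasz} A. Paszkiewicz, The Amemiya--Ando conjecture falls, arXiv:1203.3354.

\bibitem{Pierra} G. Pierra, Decomposition through formalization in a product space, \emph{Math. Programming} 28 (1984), 96--115.

\bibitem{Sakai} M. Sakai, Strong convergence of infinite products of orthogonal projections in Hilbert space, \emph{Appl. Anal.} 59 (1995), 109--120.

\bibitem{Temlyakov} V. N. Temlyakov, Weak greedy algorithms, \emph{Adv. Comput. Math.} 12 (2000), 213--227.

\end{thebibliography}

\end{document}
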